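# Speed Limits of a Distributed Alternating Direction Method of Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $N$ agents minimizes a sum of private convex functions by running the Alternating Direction Method of Multipliers over a family of clusters. Iutzeler, Bianchi, Ciblat and Hachem identified the linear rate $\alpha$ of this algorithm, and found that $\alpha\ge 1/2$ for a single cluster with equal curvatures. We ask how small $\alpha$ can be when the costs, the network and the step-size are all free. With pairwise exchanges, $\alpha\ge 1/2$ always holds. In the centralized network with scalar costs, the value $1/2$ can be beaten exactly when $N$ is odd, and the smallest possible rate is $\sqrt6-2$. With overlapping and possibly repeated clusters of at most $m$ agents, the best rate is of order $1/m$. Such networks can therefore be faster, by an unbounded factor, than the optimally tuned centralized algorithm on the same costs.

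## I. Introduction

Let $N\ge2$ agents hold convex functions $f_1,\dots,f_N$ on $\mathbb R^K$. They wish to agree on a solution of
$$\inf_{x\in\mathbb R^K}\ \sum_{n=1}^N f_n(x).$$
In the version of the Alternating Direction Method of Multipliers (ADMM) studied in [1], each agent takes a proximal step, and the estimates are then averaged within prescribed clusters $A_1,\dots,A_L$. A single cluster gives the centralized algorithm of [2]. Clusters of two agents give the algorithm of [3] on a graph.

The main theorem of [1] expresses the linear rate $\alpha$ as a spectral radius. Its first corollary shows that $\alpha\ge1/2$ in the centralized network with equal curvatures, whatever the step-size. Since this looks like the easiest possible problem, one may ask whether distributed ADMM can *ever* gain more than one bit of accuracy per iteration and, if so, what limits its speed.

This paper answers these questions. The pairwise and the centralized architectures both obey absolute speed limits, while the architectures between them do not. Our main result is that the best rate achievable with clusters of at most $m$ agents is $\Theta(1/m)$.

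The lower bounds come from identities satisfied by the spectrum of the iteration. Most of the work goes into the matching construction. We view ADMM as a damped vibrating system and compute the response that the network should present to one distinguished agent for all the eigenvalues to be small. This is an inverse problem with rank-one damping, of the kind solved by Veselić [13] for unconstrained matrices. The difficulty is to realize this response exactly by plain averages over clusters of bounded size, without creating slow modes that the distinguished agent does not see. We do so with partial fractions and pole extraction, in the manner of classical circuit synthesis [14].

Upper bounds on the rate over networks are given in [3]–[6]. The tightness results of [6]–[8] exhibit *some* slow problem in a class, whereas our lower bounds hold for *every* problem. No such bound exists for general two-block splitting: for two subspaces, the Douglas–Rachford rate is the cosine of the Friedrichs angle [12], which can vanish.

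The closest results concern special costs. Teixeira *et al.* [9, Cor. 1] compute the optimal rate when the Hessian is proportional to the Gram matrix of the constraints, and it is again at least $1/2$. França and Bento [10] obtain optimal rates for a particular quadratic objective on a graph. Zhu and Ye [11] show that heterogeneous data can help centralized ADMM, and remark that $1/2$ is the best rate for two agents with scalar costs. To our knowledge, the best rate over arbitrary costs and clusters has not been studied.

Section II describes the setting, and Section III states the main result. Section IV treats the centralized and pairwise networks. The main result is proven in Section V. Section VI gives a numerical example, and Section VII concludes.

## II. Assumptions, Algorithm Description

### A. Assumptions

We work under the hypotheses of [1].

**Assumption 1.** The $f_n$ are closed, proper and convex. Their sum has a minimizer $x_\star$ at which they are all twice differentiable, and $\sum_n\nabla^2f_n(x_\star)$ is positive definite.

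**Assumption 2.** Each cluster has at least two agents, and any two agents are joined by a chain of intersecting clusters.

The list $A_1,\dots,A_L$ may contain a set several times, which amounts to giving that set a larger step-size. An *instance* is a choice of $N$, $K$, costs, clusters and step-size $\rho>0$ satisfying these assumptions.

### B. The algorithm and its rate

For $\mathbf x\in\mathbb R^{NK}$, put $f(\mathbf x)=\sum_n f_n(\mathbf x(n))$. Let $M\mathbf x$ list, cluster after cluster, the estimates of the members of each cluster. Let $P$ be the orthogonal projection that averages within each cluster. ADMM reads
$$\begin{aligned}
\mathbf x_{k+1}&=\arg\min_{\mathbf x}\ f(\mathbf x)+\tfrac\rho2\|M\mathbf x-\mathbf z_k+\mathbf u_k\|^2,\\
\mathbf z_{k+1}&=P(M\mathbf x_{k+1}+\mathbf u_k),\\
\mathbf u_{k+1}&=\mathbf u_k+M\mathbf x_{k+1}-\mathbf z_{k+1}.
\end{aligned}$$
Define
$$D=M^*M,\qquad W=M^*PM,\qquad H=\rho^{-1}\operatorname{diag}\big(\nabla^2f_n(x_\star)\big),$$
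$$R=\big(I-P-M(H+D)^{-1}M^*\big)(I-2P).$$
The matrix $D$ is diagonal, and its entries are the *degrees* of the agents. The *rate* $\alpha$ is the largest modulus of an eigenvalue of $R$ different from $1$. By [1, Th. 2 and Sec. V-C], $\alpha<1$ and $\limsup_k\|\mathbf x_k-\mathbf 1\otimes x_\star\|^{1/k}\le\alpha$.

**Remark 1.** For quadratic costs, a positive lower bound on $\alpha$ applies to the iterates themselves. The error on $\mathbf z_k+\mathbf u_k$ is multiplied by $R$ at each step, and the error on $\mathbf x_{k+1}$ is its image under $-(H+D)^{-1}M^*(I-2P)$. An eigenvector $v$ of $R$ annihilated by this map satisfies $Rv=(I-P)v$, so its eigenvalue is $0$ or $1$. Hence almost every initialization converges at rate exactly $\alpha$.

### C. Reformulation as a quadratic eigenvalue problem

Set
$$F(\lambda)=\lambda^2D-(2\lambda-1)W+\lambda(\lambda-1)H. \tag{1}$$

**Lemma 1.** There are numbers $\lambda_i\ne1$ such that
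$$\det F(\lambda)=\det(H+D)\,(\lambda-1)^K\prod_{i=1}^{(2N-1)K}(\lambda-\lambda_i),$$
and $\alpha=\max_i|\lambda_i|$.

*Proof.* Write $P_\perp=I-P$, so that $\lambda I-R=\lambda I-P_\perp+M(H+D)^{-1}M^*(I-2P)$. Let $\lambda\notin\{0,1\}$. By the identity $\det(I+AB)=\det(I+BA)$, this matrix is singular exactly when
$$H+D+M^*\Big(\frac{P_\perp}{\lambda-1}-\frac P\lambda\Big)M=\frac{F(\lambda)}{\lambda(\lambda-1)}$$
is singular. By Assumption 2, the symmetric matrix $F(1)=M^*P_\perp M$ has kernel $\mathbf 1\otimes\mathbb R^K$. By Assumption 1, $F'(1)=2F(1)+H$ is positive definite on this kernel. Hence $1$ is a root of order exactly $K$. ∎

## III. Main Result

Let $\alpha_m$ be the infimum of $\alpha$ over all instances whose clusters have at most $m$ agents.

**Theorem 1.** Let $C=160\,000$.

i) For every $m\ge2$, we have $\alpha_m\ge 1/(2m-1)$.

ii) For every $m\ge1000\,C$, there is an instance with $K=1$, strongly convex quadratic costs and clusters of at most $m$ agents for which $\alpha<C/m$.

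In particular, $\alpha_m=\Theta(1/m)$.

Thus the largest asymptotic gain is $\log_2m+O(1)$ bits per iteration. The constant $C$ has not been optimized. The instances in ii) use repeated clusters and are finely tuned: they show that i) has the right order, and are not proposed as practical designs.

## IV. Special Cases

### A. The centralized network

Suppose that $L=1$. The cluster is then as large as possible, yet the rate stays bounded away from zero.

**Proposition 1.** The following hold in the centralized network.

i) For every $K$ and every $N\ge3$,
$$\alpha\ge\max\Big(\frac1N,\ \frac12-\frac1{N-2}\Big)\ge\frac15 .$$

ii) For $K=1$, an instance with $N$ agents and $\alpha<1/2$ exists if and only if $N$ is odd.

iii) For $K=1$ and every $N$, we have $\alpha\ge\sqrt6-2$. Equality holds for three agents with second derivatives $0,4,5$ and $\rho=10/\sqrt6$.

*Proof.* See the Appendix. ∎

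### B. Pairwise networks

**Proposition 2.** If every cluster has two agents, then $\alpha\ge1/2$, whatever the graph, the dimension, the costs and the step-size. Moreover, $\alpha_2=1/2$.

*Proof.* Suppose that $\alpha<1/2$. Then $F(1/2)=(D-H)/4$ is invertible and block diagonal, while $F'(1/2)=D-2W$ has zero diagonal blocks. Taking the logarithmic derivative in Lemma 1 gives
$$0=\operatorname{tr}\big(F(1/2)^{-1}F'(1/2)\big)=-2K+\sum_i\frac1{1/2-\lambda_i}.$$
Each term of the sum has real part greater than $1$, because $|\lambda_i|<1/2$. Hence $2K>(2N-1)K$, which contradicts $N\ge2$. The value $1/2$ is attained by a single pair with $H=I$. ∎

Combining these propositions with Theorem 1 separates the three kinds of architecture.

**Corollary 1.** For every $\varepsilon\in(0,1)$, there are scalar strongly convex quadratic costs for which some network with clusters of size $O(1/\varepsilon)$ achieves $\alpha<\varepsilon$. On the same costs, the centralized network and every pairwise network have $\alpha\ge\sqrt6-2$ for all step-sizes.

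## V. Proof of Theorem 1

After proving i), we construct the network of ii). It has four parts: a distinguished agent $0$, a set of agents called the *hub*, many small *branches* attached to the hub, and an *anchor* whose cost has a very large curvature. We first choose the rational function $y_0$ that agent $0$ should see. We then distribute its poles between the hub and the branches, so that every mode is either prescribed by $y_0$ or lies in the kernel of $W$.

### A. The lower bound

We may take $m$ to be the size of the largest cluster, so that $N\ge m$. The $n$-th diagonal block of $W$ is $\sum_{\ell:\,n\in A_\ell}|A_\ell|^{-1}I_K$, which is at least $1/m$ times that of $D$. Since $H$ and $D$ are block diagonal, Lemma 1 gives
$$K+\sum_i\lambda_i=\operatorname{tr}\big((H+D)^{-1}(H+2W)\big)\ge\frac{2NK}m .$$
Therefore
$$\alpha\ge\frac{2N/m-1}{2N-1}=\frac1m-\frac{1-1/m}{2N-1}\ge\frac1{2m-1}.$$

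### B. Preliminary reductions

From now on $K=1$. We identify symmetric matrices with quadratic forms. *Eliminating* variables means taking a Schur complement.

*Real weights.* We have $W(x)=\sum_\ell|A_\ell|^{-1}(\sum_{i\in A_\ell}x_i)^2$ and $D=\operatorname{diag}(W\mathbf 1)$. The $\lambda_i$ depend continuously on $(W,D,H)$ and are unchanged when the three matrices are scaled together. By rational approximation and repetition of clusters, we may therefore use any connected network of the form
$$W(x)=\sum_{|A|\ge2}c_A\Big(\sum_{i\in A}x_i\Big)^2,\qquad D=\operatorname{diag}(W\mathbf 1),$$
with real weights $c_A\ge0$.

*The anchor.* Let $F^\circ$ be $F$ without the row and column of the anchor. As the anchor's entry of $H$ tends to infinity, $\det F$ divided by that entry tends to $\lambda(\lambda-1)\det F^\circ$, a polynomial of the same degree. Hence $\alpha$ tends to the largest modulus of a root of $\det F^\circ$. Below, degrees are computed in the full network, and the anchor's variable is then set to zero.

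*Links.* Let $d>0$ and $w\in[1/3,1/2]$. Give weight $d(3w-1)$ to $\{i,j\}$ and weight $d(1-2w)$ to $\{i,j,\text{anchor}\}$. This adds $dw(x_i+x_j)^2$ to $W$ and $d(x_i^2+x_j^2)$ to $D$. We call it a *$(d,w)$-link*.

### C. The target function

Fix $h$ such that $1/h$ is an integer not smaller than $1000$, and put
$$G=\frac{40\,000}h,\qquad \eta=\frac h{1-h},\qquad s=\sqrt{\frac{1-h}{1+h}},\qquad \tau=\sqrt{1-h^2}.$$
In the rest of this section, $n$ is a large integer, and all limits are taken as $n\to\infty$ with $h$ fixed. The map
$$z=\frac12+\frac\tau4(\zeta+\zeta^{-1}) \tag{2}$$
sends the unit disc onto the complement of $J=[\frac{1-\tau}2,\frac{1+\tau}2]\subset[h^2/4,1)$. It sends $-s$ to $0$ and $s$ to $1$. Define
$$B(\zeta)=\Big(\frac{\zeta+s}{1+s\zeta}\Big)^{2n},\qquad \Psi=\frac{\zeta-B/\zeta}{1-B}=\zeta-(\zeta^{-1}-\zeta)\frac B{1-B}.$$
The function $\Psi$ is invariant under $\zeta\mapsto1/\zeta$, so it is rational in $z$.

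For $\zeta=e^{i\theta}$, write $B=e^{2in\vartheta(\theta)}$. Then $\vartheta$ increases from $0$ to $\pi$ on $[0,\pi]$, and
$$\vartheta'=\frac{1-s^2}{|1+s\zeta|^2}=\frac h{2z},\qquad \Psi=\cos\theta-\sin\theta\,\cot n\vartheta. \tag{3}$$
Thus the finite poles of $\Psi$ are the $n-1$ points $z_k\in J$ where $n\vartheta=k\pi$, $0<k<n$. They are simple, with positive residues.

Write $B/(1-B)=\epsilon_0+\epsilon_1\zeta+O(\zeta^2)$. Both $\epsilon_0$ and $\epsilon_1$ are positive and tend to zero. The function
$$S(z)=\Psi+\epsilon_0(\zeta+\zeta^{-1})+\epsilon_1$$
has the same poles and residues as $\Psi$ and vanishes at infinity. It tends to $\zeta$ locally uniformly off $J$. Set
$$\kappa=\frac{s}{2+2\epsilon_0(1+s^2)},\qquad g=s(\tau-4\kappa\epsilon_0),\qquad\beta=\frac12-\kappa\epsilon_1 .$$
For large $n$, we have $g>0$ and $\beta\in(1/3,1/2)$. Our target is
$$y_0(z)=z-\beta-\kappa S(z).$$
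Comparing the coefficients of $\zeta$, $\zeta^{-1}$ and $1$, with $\tau(1+s^2)=2s$, gives
$$y_0+\frac g4\Big(s\zeta-\frac1{s\zeta}\Big)=\kappa(\zeta-\Psi). \tag{4}$$
We also define $y_1=\beta^2/(\kappa S)-z+\beta$, so that
$$y_0=z-\beta-\frac{\beta^2}{z-\beta+y_1}. \tag{5}$$

**Lemma 2.** For large $n$, we can write $1/y_1=t+1/y_2$, where
$$t(z)=\sum_{j=1}^{2G-1}\frac{\sigma_j}{z-u_j},\qquad y_2(z)=az+b(z-1)+\sum_{k=1}^{n-2G-1}\gamma_k\frac{z(z-1)}{z-w_k},$$
with $\sigma_j,\gamma_k>0$ and $w_k\in(0,1)$. Call $\gamma_k$ the *mass* of the pole $w_k$. Then:

i) $\sigma_j\to0$, $\ u_j\to u_\star:=(1+h)/4$, $\ a\to\eta$, $\ b\to\eta$ and $\sum_k\gamma_k\to1$.

ii) The poles in $[1/3,0.34]$ have total mass at least $1/300$, and those in $[1/2,3/4]$ have total mass at least $1/8$.

iii) If $w_k\in[1/3,3/4]$, then $1/(2nh)\le\gamma_k\le2/(nh)$. If $w_k\le1/G$, then $w_k\ge h^2/4$ and $\gamma_k\le3w_k/(nh)$.

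*Proof.* Locally uniformly off $J$,
$$y_1\to Y=\frac{1+h}4\Big(\frac1{s\zeta}-s\zeta\Big).$$
This limit takes the values $-\eta$ at $z=0$ and $\eta$ at $z=1$, and has slope $1+2\eta$ at infinity. The poles of $y_1$ are the $n-2$ zeros of $S$. They lie in $J$ and have negative residues. For large $n$, the function $y_1$ therefore increases between its poles and has $n-1$ simple zeros, all in $(0,1)$.

It follows that $1/y_1$ is the Stieltjes transform of a positive measure with $n-1$ atoms. These measures converge weakly to the measure with transform $1/Y$. The boundary values of $1/Y$ are continuous, and nonreal in the interior of $J$. So the limit measure has no atoms and has a positive density near $u_\star$.

We can thus select $2G-1$ atoms $u_j\to u_\star$, and their masses $\sigma_j$ tend to zero. The remaining $n-2G$ atoms define $1/y_2$. Then $y_2$ has $n-2G-1$ poles in $(0,1)$ with negative residues, which gives the stated form with $a=y_2(1)$ and $b=-y_2(0)$. Since $y_2\to Y$ off $J$, item i) follows.

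Next, $y_2/(z(z-1))$ is the Stieltjes transform of $a\delta_1+b\delta_0+\sum_k\gamma_k\delta_{w_k}$. In the interior of $J$, the weak limit of this measure has density
$$\frac{|\operatorname{Im}Y(w)|}{\pi w(1-w)}=\frac{\sqrt{4w(1-w)-h^2}}{2\pi(1-h)w(1-w)}.$$
This exceeds $0.6$ on $[1/3,3/4]$, which proves ii).

For iii), let $w$ be a pole of $y_2$ in $[0,1/G]\cup[1/3,3/4]$, with mass $\gamma$. All the estimates below are uniform in $w$. On this set, $t$ and $t'$ tend to zero. We have
$$\frac1{y_1}=\frac{\kappa S}{\beta^2-(z-\beta)\kappa S},\qquad\frac1{y_1(w)}=t(w).$$
Hence $S(w)=o(1)$ and $\Psi(w)=o(1)$. On $[0,\min J]$, monotonicity gives $S\le S(0)\to-s$, so $w$ lies in the interior of $J$. Differentiating $1/y_2=1/y_1-t$ at $w$ gives
$$-\frac1{\gamma w(1-w)}=(2s+o(1))\frac{d\Psi}{dz}(w)+o(1).$$
Differentiating (3) and substituting $\cot n\vartheta=(\cos\theta-\Psi)/\sin\theta$ gives
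$$-\frac{\tau\sin^2\theta}2\,\frac{d\Psi}{dz}=n\vartheta'\,(1-2\Psi\cos\theta+\Psi^2)-1+\Psi\cos\theta .$$
At $w$, the right side is $(1+o(1))\,nh/(2w)$. Since $\tau^2\sin^2\theta=4w(1-w)-h^2$ and $s\tau=1-h$, we obtain
$$\gamma=(1+o(1))\,\frac{2w}{nh(1-h)}\Big(1-\frac{h^2}{4w(1-w)}\Big),$$
and iii) follows. ∎

### D. The branches

The hub consists of $2G$ agents. Let $\bar x$ be the mean of their variables, and let $V=\frac1{2G}\sum_j(x_j-\bar x)^2$ be their variance.

A *branch* is a weighted family of clusters that is invariant under permutations of the hub. Its clusters may contain hub agents, the anchor, and private agents that appear nowhere else. The private agents are divided into *cells*, and the members of a cell belong to the same clusters. For now we consider only vectors that are constant on each cell.

Eliminate the cell variables from the contribution of a branch to $zD-W$. By symmetry, they are coupled to the hub only through $\bar x$. The result therefore has the form
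$$y(z)\,\bar x^2+\big(y'(\infty)z-c\big)V, \tag{6}$$
where $y'(\infty)$ is the total degree that the branch gives to the hub. We call $y$ the *response* and $c$ the *spread*. Both add over branches.

**Lemma 3.** For large $n$, there are branches with $n-2G-1$ cells in all and clusters of at most $4G$ agents, whose total response is $y_2-b_1(z-1)$ and whose total spread is $c_1$, where
$$b_1\in[0.99\eta,\,1.01\eta],\qquad c_1\in[0.66\eta,\,0.71\eta].$$

*Proof.* The first two steps provide tools. The next three use them to realize the poles of $y_2$.

*Step 1: rounding.* Let $X$ be the sum of the variables over a union of cells having between $2$ and $2G$ agents. A *term* is a form $c(X+p\bar x)^2$ with $c\ge0$ and $p\in[0,2G]$ real. Its *price* is $cp$.

Round $p$ at random to an adjacent integer $\tilde p$ with mean $p$. Add a uniformly random $\tilde p$-subset of the hub to the cells, and give each resulting cluster $c$ times its probability as weight. The contribution to $W$ is
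$$c(X+p\bar x)^2+b'\bar x^2+c'V,\qquad b'=c\operatorname{Var}\tilde p,\quad c'=c\,\mathbb E\frac{\tilde p(2G-\tilde p)}{2G-1}.$$
Both $b'$ and $c'$ lie in $[0,cp]$. Compared with the term itself, rounding adds $b'(z-1)$ to the response and $c'$ to the spread.

*Step 2: a form with prescribed poles.* Take some poles of $y_2$, relabeled $w_0,\dots,w_k$, and put
$$\omega_j=\frac{1-w_j}{w_j},\qquad\phi_j=\sqrt{\gamma_j/\omega_j}.$$
On $k+1$ cells, consider an inner product $\langle x,x'\rangle=\sum_iD_ix_ix'_i$ with an orthonormal basis $(\psi_j)$ such that $\langle\mathbf 1,\psi_j\rangle=\phi_j$. The form
$$\sum_{j=0}^kw_j\big(\langle x,\psi_j\rangle+\omega_j\phi_j\bar x\big)^2 \tag{7}$$
has row sums $D_i$ on the cells and $\sum_j\gamma_j$ on the hub. Eliminating the coordinates $\langle x,\psi_j\rangle$ shows that its response is
$$\sum_j\gamma_j\Big(z-1+w_j-\frac{w_j(1-w_j)}{z-w_j}\Big)=\sum_j\gamma_j\frac{z(z-1)}{z-w_j}.$$
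It remains to write (7) as a sum of terms of small price.

*Step 3: the poles in $[0,1/G]$.* Let $q=20/h=G/2000$. Cut $[0,1/G]$ into at most $\sqrt n$ intervals of length at most $n^{-1/2}$. Split the poles in each interval into as few groups of size at most $q$ as possible. There are at most $nh/20+\sqrt n$ groups. By Lemma 2, there are at least $nh/16$ poles in $[1/2,3/4]$. So each group $w_1,\dots,w_k$ can be given its own partner $w_0\in[1/2,3/4]$.

Fix a group. Put $v=\max_{j\ge1}w_j$, $\ \Omega=(1-v)/v\ge G-1$ and $\omega=\omega_0\in[1/3,1]$. Lemma 2 gives $\gamma_j\le6v\gamma_0$ for $j\ge1$, hence
$$\Delta:=\sum_{j\ge1}\phi_j^2/\phi_0^2\le6q/\Omega^2 .$$
Take cells of sizes $m_0=2$ and $m_1=\dots=m_k=\lceil G/k\rceil$. Their total size $\bar m$ lies in $[G+2,\,1.1G]$. Let $\pi_i=m_i/\bar m$. For $\delta\in[0,1)$, put
$$r_0=1-\delta,\qquad r_1=\dots=r_k=1+\frac{2\delta}{\bar m-2},$$
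so that $\sum_i\pi_ir_i=1$. The quantity
$$\sum_i\frac{\pi_i}{r_i}-1=\sum_i\frac{\pi_i(1-r_i)^2}{r_i}$$
runs continuously from $0$ to $\infty$. Choose $\delta$ so that it equals $\Delta$. Then $\pi_0\delta^2\le\Delta$, which gives $\delta\Omega\le\sqrt{3q\bar m}\le G/20$. In particular, $r_i\in[1/2,2]$. The numbers $\xi_i=r_i\omega+(1-r_i)\Omega$ satisfy
$$\xi_i\ge\frac13-\frac1{10},\qquad\sum_i\pi_i\xi_i=\omega .$$

Set $D_i=\phi_0^2\pi_i/r_i$ and $\psi_0=r/\phi_0$. Then $\|\psi_0\|=1$, $\ \langle\mathbf 1,\psi_0\rangle=\phi_0$ and $\|\mathbf 1\|^2=\sum_{j\ge0}\phi_j^2$. We can therefore complete $\psi_0$ to a basis as in Step 2.

Let $\tilde\xi=\sum_j\omega_j\phi_j\psi_j$ and $U_i=m_i(x_i+\tilde\xi_i\bar x)$. The poles of the group are within $n^{-1/2}$ of $v\ge h^2/4$, so $\tilde\xi=\xi+o(1)$. The form (7) equals
$$\sum_i\frac{vD_i}{m_i^2}U_i^2+\frac{(w_0-v)\phi_0^2}{\bar m^2}\Big(\sum_iU_i\Big)^2+\mathcal E(U), \tag{8}$$
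where $\mathcal E=\sum_{j\ge1}(w_j-v)\langle x+\tilde\xi\bar x,\psi_j\rangle^2$ has coefficients $o(\gamma_0)$. These estimates are uniform over the groups. The other coefficients in (8) are at least $\gamma_0$ times a positive constant depending only on $h$.

To absorb $\mathcal E$, write $U_I=\sum_{i\in I}U_i$. The forms $U_I^2$ with $|I|\le2$ span all quadratic forms in $U$, and
$$\sum_{I\ne\emptyset}U_I^2-2^{k-1}\Big[\sum_iU_i^2+\Big(\sum_iU_i\Big)^2\Big]=0 .$$
Expand $\mathcal E$ in the $U_I^2$ and add a suitable $o(\gamma_0)$ multiple of this identity. This writes (8) as a *nonnegative* combination of the $U_I^2$.

Each $U_I^2$ is a term, with $0<p=\sum_{i\in I}m_i\tilde\xi_i\le\bar m\omega+o(1)\le2G$. Since $r_im_i\ge1$, the total price is at most
$$v\gamma_0+\gamma_0/\bar m+o(\gamma_0)\le3\gamma_0/G .$$

*Step 4: the summand $az$.* Let $w\in[1/3,0.34]$ be a pole of mass $\gamma$, and put $d=\gamma(1-w)/w$. Join one private agent to each hub agent by a $(d/(2G),w)$-link. The response is
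$$d\,\frac{z(z-2w)}{z-w}=\gamma\frac{z(z-1)}{z-w}+a_wz,\qquad a_w=\gamma\,\frac{1-2w}w\in[0.9\gamma,\gamma].$$
The spread is $dw\in[\frac23a_w,\,0.702\,a_w]$.

By Lemma 2, each $a_w$ is $O(1/n)$ and their sum exceeds $a$. Use enough of these poles that the remainder $a'=a-\sum a_w$ is nonnegative and $O(1/n)$. Then give weight $a'/(2G)$ to each pair formed by the anchor and a hub agent. These pairs have response $a'z+a'(z-1)$ and spread $a'$.

*Step 5: the other poles.* Every remaining pole satisfies $w>1/G$. Use (7) with a single cell, of size $m_0=\lceil Gw\rceil\in[2,G]$ and degree $D_0=\phi_0^2$. This is one term, with $p=m_0(1-w)/w\le2G$ and price $w\gamma/m_0\le\gamma/G$.

We have used one cell per pole. The total price in Steps 3 and 5 is at most $4/G\le10^{-4}\eta$. Since $a,b\to\eta$, the stated bounds on $b_1$ and $c_1$ follow. ∎

### E. The hub

Let $\mathcal V$ be the space of hub vectors modulo constants. It has dimension $2G-1$. In a symmetric hub joined to agent $0$, the modes in $\mathcal V$ would be slow and invisible to that agent. We break the symmetry slightly so that they realize the function $t$ of Lemma 2.

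**Lemma 4.** For large $n$, the branches can be completed to a connected network with clusters of at most $4G$ agents, such that eliminating the cells and the hub from $zD-W$ leaves $y_0(z)\,x_0^2$.

*Proof.* We first show that clusters contained in the hub can contribute
$$b_1\bar x^2+(\eta-c_1)V+E \tag{9}$$
to $W$, for any quadratic form $E$ on $\mathcal V$ in a neighborhood of zero that does not depend on $n$.

The average over a uniformly random $p$-subset of the hub has second moment $\bar x^2+\frac{2G-p}{p(2G-1)}V$. By Lemma 3, $(\eta-c_1)/b_1\in[0.28,0.35]$. So (9) with $E=0$ is $b_1$ times the second moment of a mixture of triples (probability $1/4$), pairs (probability between $0.39$ and $0.54$) and the whole hub.

All pairs and triples then have weights bounded below. Their squared sums span all quadratic forms on the hub. Indeed, a triple and its three pairs give $x_i^2+x_j^2+x_l^2$, such sums span the diagonal forms, and the pairs then give the cross terms. Small changes of the weights therefore produce any small $E$. The degrees are unchanged, because $E\mathbf 1=0$.

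Together with the branches, these clusters contribute
$$y_2\,\bar x^2+(dz-\eta)V-E,\qquad d=y_2'(\infty)\to1+2\eta .$$

Now join agent $0$ to hub agent $j$ by an $(e_j,\beta)$-link, where $e$ is a positive probability vector. Let $\hat x$ and $V_e$ be the mean and the variance of the hub variables under $e$. The difference $\ell=\bar x-\hat x$ is a linear form on $\mathcal V$. In the coordinates $x_0$, $\hat x$ and $u\in\mathcal V$, the whole form is
$$z(x_0^2+\hat x^2)-\beta(x_0+\hat x)^2+y_2\,\big(\hat x+\ell(u)\big)^2+z\mathcal D(u)-\mathcal W(u), \tag{10}$$
where $\mathcal D=V_e+dV$ and $\mathcal W=\beta V_e+\eta V+E$.

Move $e$ away from the uniform vector along a fixed short segment. The quantity $\ell^*\mathcal D^{-1}\ell$ is continuous and comparable to the squared distance traveled, uniformly in $n$. We can thus arrange that $\ell^*\mathcal D^{-1}\ell=\sum_j\sigma_j$, with $e$ tending to the uniform vector.

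Choose a $\mathcal D$-orthonormal basis $(\psi_j)$ of $\mathcal V$ with $\ell(\psi_j)^2=\sigma_j$. Define $E$ by requiring $\mathcal W$ to be diagonal in this basis, with entries $u_j$. Then
$$E\to\big(u_\star(2+2\eta)-\tfrac12-\eta\big)V=0,$$
so this choice is admissible for large $n$.

By construction, $\ell^*(z\mathcal D-\mathcal W)^{-1}\ell=t$. Eliminating $u$ therefore turns the last three terms of (10) into
$$\frac{y_2}{1+y_2t}\,\hat x^2=y_1\hat x^2 .$$
By (5), eliminating $\hat x$ leaves $y_0x_0^2$. Agent $0$ shares a cluster with the anchor and with each hub agent, and each cell shares a cluster with a hub agent. Hence the network is connected. ∎

### F. End of the proof

The hub and the cells carry $2G+(n-2G-1)=n-1$ variables. The determinant of $zD-W$ on these variables has degree $n-1$ and vanishes at every pole of $y_0$. It is therefore a constant multiple of $\prod_k(z-z_k)$.

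The vectors set aside so far are spanned by those supported in one cell and having zero sum. They lie in the kernel of $W$ and are $D$-orthogonal to the vectors that are constant on cells. If they span a space of dimension $l$, they contribute a factor $z^l$ to the determinant.

Take $\rho=1$, and give each agent other than the anchor a quadratic cost whose curvature is $h$ times its degree. Add $g$ to the curvature of agent $0$. Put $\mu=2\lambda-1=s\zeta$. Then (2) reads $\mu z=\lambda((1+h)\lambda-h)$, and (1) gives
$$F^\circ(\lambda)=\mu\Big[zD-W+\frac g4(\mu-\mu^{-1})\,x_0^2\Big].$$
By Lemma 4 and (4), up to a nonzero constant,
$$\det F^\circ=\mu^{n+l}z^l\,(\zeta-\Psi)\prod_k(z-z_k).$$
Now
$$\zeta-\Psi=\frac{(\zeta^{-1}-\zeta)(\zeta+s)^{2n}}{(1+s\zeta)^{2n}-(\zeta+s)^{2n}} .$$
The denominator has degree $2n$ and vanishes at the $2n$ points where $B=1$. It is thus a constant multiple of $(1-\zeta^2)\zeta^{n-1}\prod_k(z-z_k)$. Consequently
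$$\det F^\circ\ \propto\ (\mu z)^l(\mu+s^2)^{2n}\ \propto\ \lambda^l\Big(\lambda-\frac h{1+h}\Big)^{2n+l}.$$

By Section V-B, there are instances with strongly convex quadratic costs, clusters of at most $4G=C/h$ agents, and $\alpha$ arbitrarily close to $h/(1+h)$. Given $m\ge1000\,C$, take $1/h=\lfloor m/C\rfloor$. Then $4G\le m$ and $h/(1+h)<C/m$. Theorem 1 is proven. ∎

## VI. Numerical Illustration

Consider the centralized network with three agents whose second derivatives are $0$, $4$ and $5$. Formula (11) of the Appendix gives the following values.

| $\rho$ | $\alpha$ |
|---|---|
| $4$ | $1/2$ |
| $10/\sqrt6\approx4.082$ | $\sqrt6-2\approx0.449$ |
| $5$ | $(11+\sqrt{13})/27\approx0.541$ |

A change of about two percent in the step-size removes the whole gain over $1/2$.

At the optimum, $R$ has a triple eigenvalue and is not a multiple of the identity. So the diagonalizability of $R$ asserted in [1, Lemma 6] can fail. We have not used that property, and Jordan blocks affect the decay only by polynomial factors.

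## VII. Conclusion

We determined how fast distributed ADMM can converge on its most favorable instances. The limit is exactly $1/2$ for pairwise exchanges, exactly $\sqrt6-2$ for the centralized algorithm with scalar costs, and of order $1/m$ for clusters of at most $m$ agents.

These results concern the algorithm of [1], with a constant step-size and no relaxation. We do not know the exact value of $\alpha_m$ for $m\ge3$, nor whether the order $1/m$ can be reached without repeating clusters.

## References

[1] F. Iutzeler, P. Bianchi, Ph. Ciblat and W. Hachem, "Explicit convergence rate of a distributed alternating direction method of multipliers," arXiv:1312.1085.

[2] S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, 2011.

[3] W. Shi, Q. Ling, K. Yuan, G. Wu and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," arXiv:1307.5561.

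[4] A. Makhdoumi and A. Ozdaglar, "Convergence rate of distributed ADMM over networks," arXiv:1601.00194.

[5] M. Ma, A. N. Nikolakopoulos and G. B. Giannakis, "Fast decentralized optimization over networks," arXiv:1804.02425.

[6] M. Ma, B. Li and G. B. Giannakis, "Tight linear convergence rate of ADMM for decentralized optimization," arXiv:1905.10456.

[7] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," arXiv:1410.8479.

[8] R. Nishihara, L. Lessard, B. Recht, A. Packard and M. I. Jordan, "A general analysis of the convergence of ADMM," arXiv:1502.02009.

[9] A. Teixeira, E. Ghadimi, I. Shames, H. Sandberg and M. Johansson, "Optimal scaling of the ADMM algorithm for distributed quadratic programming," arXiv:1303.6680.

[10] G. França and J. Bento, "How is distributed ADMM affected by network topology?," arXiv:1710.00889.

[11] M. Zhu and Y. Ye, "How a small amount of data sharing benefits distributed optimization and learning," arXiv:2208.09735.

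[12] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan and X. Wang, "The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle," *J. Approx. Theory*, vol. 185, 2014.

[13] K. Veselić, "On linear vibrational systems with one dimensional damping," *Applicable Analysis*, vol. 29, 1988.

[14] R. M. Foster, "A reactance theorem," *Bell Syst. Tech. J.*, vol. 3, 1924.

[15] W. Kahan, "Spectra of nearly Hermitian matrices," *Proc. Amer. Math. Soc.*, vol. 48, 1975.

[16] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, vol. 54, 1958.

[17] M. Marden, *Geometry of Polynomials*, 2nd ed., Amer. Math. Soc., 1966.

## Appendix: Proof of Proposition 1

Here $M=I$, and the diagonal blocks of $P$ equal $I_K/N$. Put $X=(I-H)(I+H)^{-1}$. This matrix is symmetric and block diagonal, with spectrum in $(-1,1]$, and
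$$I-2R=X(I-2P).$$
For $M=I$, the formula of [1, Th. 2] says that $\alpha$ is the spectral radius of $R$. So $2\alpha=\max_i|1-\nu_i|$, where the $\nu_i$ are the eigenvalues of $X(I-2P)$. With $r=1-2\alpha$, they all lie in the disc $\mathcal B=\{|1-\nu|\le1-r\}$, and hence $\operatorname{Re}\nu_i\ge r$.

**Item i).** We have $2\operatorname{tr}R=NK-(1-2/N)\operatorname{tr}X\ge2K$, so $\alpha\ge1/N$.

For the second bound, we may assume that $r>0$. Then $X$ is invertible. It is not positive definite, since otherwise $X(I-2P)$ would be similar to $X^{1/2}(I-2P)X^{1/2}$, which has a negative eigenvalue.

Let $\Pi$ be the projection on the negative spectral subspace of $X$, let $k\ge1$ be its rank, and put $y=k^{-1}\operatorname{tr}(\Pi|X|)$. The matrix
$$Z=(I-2\Pi)|X|^{1/2}(I-2P)|X|^{1/2}$$
has eigenvalues $\nu_i$. Since $\Pi|X|$ is block diagonal, $\operatorname{tr}(\Pi Z)=-ky(1-2/N)$. In Frobenius norm,
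$$\big\|\tfrac12(Z-Z^*)\big\|^2=8\,\big\|\Pi|X|^{1/2}P|X|^{1/2}(I-\Pi)\big\|^2\le8\operatorname{tr}(\Pi|X|P)=\frac{8ky}N .$$
Following the idea of [15], write $Z=\Lambda+U$ in a Schur basis, with $\Lambda$ diagonal and $U$ strictly upper triangular. Then $\|U+U^*\|=\|U-U^*\|\le\|Z-Z^*\|$. By the Cauchy–Schwarz inequality,
$$-ky(1-2/N)=\operatorname{Re}\operatorname{tr}(\Pi Z)\ge kr-k\sqrt{8y/N}.$$
Maximizing over $y$ gives $r\le2/(N-2)$, which is the second bound. The first bound is at least $1/5$ for $N\le5$, and the second is at least $1/4$ for $N\ge6$.

**Item ii).** Now $X=\operatorname{diag}(x_1,\dots,x_N)$, where the $x_n$ are arbitrary in $(-1,1]$ and not all equal to $1$. Let $e_k$ and $E_k$ be the elementary symmetric functions of the $x_n$ and of the $\nu_i$, respectively. Every principal minor of order $k$ of $I-2P$ equals $1-2k/N$, so
$$E_k=(1-2k/N)\,e_k. \tag{11}$$
If $\alpha<1/2$, all the $\nu_i$ have positive real part, so all the $E_k$ are positive. For even $N$ this is impossible, because $E_{N/2}=0$.

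For odd $N$, we use a graded scaling as in [16]. Take $x_j=\varepsilon^j$, except that $x_j=-\varepsilon^j$ for $j=(N+1)/2$. As $\varepsilon\downarrow0$, we have $E_k\sim c_k\varepsilon^{k(k+1)/2}$ with $c_k=|1-2k/N|>0$. After substituting $\nu=\varepsilon^ju$ in the characteristic polynomial, only the terms $k=j-1$ and $k=j$ remain at leading order. The roots are therefore $\nu_j\sim(c_j/c_{j-1})\varepsilon^j$, and $\alpha<1/2$ for small $\varepsilon$.

**Item iii).** We may assume that $r>0$, so that $N$ is odd. Let $p(t)=\prod_n(t-x_n)$ and $\chi(t)=\prod_i(t-\nu_i)$. These polynomials have three properties:

- $N\chi=2tp'-Np$, which restates (11);
- the roots of $\chi$ lie in $\mathcal B$;
- the roots of $p$ are real and at most $1$.

We claim that for $N\ge5$, applying $Tq=(N-1)q'-tq''$ to both polynomials and making them monic gives a pair of degree $N-2$ with the same three properties.

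The degree and the first property follow from $Tt^j=j(N-j)t^{j-1}$ and $e_1\ne0$.

For the second, the roots of $\chi'$ lie in $\mathcal B$ by the Gauss–Lucas theorem. Laguerre's theorem [17, §13] states that if a closed disc not containing $0$ contains all the roots of a polynomial $q$ of degree $d$, then it contains all the roots of $dq-tq'$. We apply it to $q=\chi'$.

For the third, (11) shows that $e_k>0$ for $k<N/2$ and $e_k<0$ for $k>N/2$. By Descartes' rule, each of $p'$ and $Tp$ has exactly one negative root, and neither vanishes at $0$. The roots of $p'$ are real and at most $1$. So $u^{N-1}p'(1/u)$ has one negative root, and its other roots are at least $1$. Its derivative is $u^{N-2}(Tp)(1/u)$. By interlacing, the roots of this derivative are real, and all but the smallest are at least $1$. The smallest must be the negative one. This proves the claim.

By induction, we may take $N=3$. Then $p(1)\ge0$ and (11) give $3E_1+3E_2-E_3\le1$. Label the roots so that $\nu_1$ is real. We have $\nu_1\in[r,2)$, $\ \nu_2+\nu_3\ge2r$ and $\nu_2\nu_3\ge r^2$, so
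$$1\ge3\nu_1+3(1+\nu_1)(\nu_2+\nu_3)+(3-\nu_1)\nu_2\nu_3\ge9r+9r^2-r^3 .$$
This says that $(1+r)(r^2-10r+1)\ge0$. As $r\le1$, we get $r\le5-2\sqrt6$, that is, $\alpha\ge\sqrt6-2$.

Finally, let $r=5-2\sqrt6$, so that $r^2+1=10r$. The stated instance has $(x_1,x_2,x_3)=(1,r^2,-r)$. Then (11) gives $(E_1,E_2,E_3)=(3r,3r^2,r^3)$. Hence $\chi=(t-r)^3$ and $\alpha=\sqrt6-2$. ∎
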